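\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IF}{\mathbb{F}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\xnul}{x_{\rm null}}

\begin{document}

\title{Phase Retrieval by Linear Algebra:\\ the Sharp Error Bound over All Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null vector method estimates an $n$-dimensional signal from the indices of the $k$ weakest of $N$ phaseless measurements. For real and complex Gaussian matrices, its largest error over all signals is determined up to absolute constants. In the complex case, with $\sigma=k/N$ and $\nu=n/k$, the squared error has order $\sigma^{(1-2\nu)/(1-\nu)}-\sigma$ for $\nu\le 1/2$ and order one for $\nu\ge1/2$. When $k$ is below a small multiple of $n\ln(N/k)$, no estimator based on the same indices has a smaller order of error.
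\end{abstract}

\section{Introduction}

Let $\IF$ be $\IR$ or $\IC$, and let $A=[a_i]\in\IF^{n\times N}$ have independent standard Gaussian entries: centered, of variance one, and circularly symmetric if complex. Phase retrieval asks for a signal $x_0\in\IF^n$ given $A$ and the entrywise moduli $b=|A^*x_0|$. Iterative solvers for this problem commonly start from an eigenvector of a matrix built from the data \cite{NJS,CLS,WGE,DR}.

Chen, Fannjiang and Liu \cite{CFL} analyzed a particularly simple choice. Call $I\subset\{1,\dots,N\}$ a \emph{weak set} of $x_0$ if $|I|=k$ and $b(i)\le b(j)$ whenever $i\in I$ and $j\notin I$. The columns of $A_I=[a_i]_{i\in I}$ are almost perpendicular to $x_0$, which suggests the \emph{null vector}
\[
\xnul:=\arg\min\{\|A_I^*x\|^2:\ x\in\IF^n,\ \|x\|=\|x_0\|\}.
\]
The error bound of \cite{CFL} concerns one signal fixed in advance. Its proof uses the independence of $I$ from the components of the $a_i$ orthogonal to $x_0$. This independence is not available if a single matrix has to serve every signal.

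Our purpose is to find the exact order of the error of $\xnul$ over all signals simultaneously.

\section{Uniform approximation theorem}

By homogeneity we take $\|x_0\|=1$. As in \cite{CFL}, the error is measured by the phase-invariant quantity
\[
\cE(x_0):=\tfrac12\|x_0x_0^*-\xnul\xnul^*\|_F^2=1-|x_0^*\xnul|^2 .
\]
Almost surely each $I$ determines $\xnul$ up to phase. A signal may have several weak sets because of ties in $b$. Our upper bounds hold for all of them, and our lower bounds are attained at signals with only one.

Put $p=1$ if $\IF=\IC$ and $p=1/2$ if $\IF=\IR$, and let
\[
\sigma=\frac kN,\qquad \nu=\frac nk,\qquad L=\ln\frac1\sigma,\qquad
\rho=\sigma^{1/p},\qquad \gamma=\min\Big\{1,\frac{\nu}{1-\nu}\Big\}.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We assume throughout that
\begin{equation}\label{range}
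3\le n<k\le N/2,\qquad N\le e^k .
\end{equation}

\begin{thm}\label{main}
Let $\Psi:=\rho^{1-\gamma}-\rho$. With probability at least $1-e^{-n}$,
\[
c\,\Psi\ \le\ \sup_{\|x_0\|=1}\cE(x_0)\ \le\ C\,\Psi .
\]
\end{thm}

For small $k$, the lower bound applies to every estimator that sees only $A$ and $I$.

\begin{thm}\label{pair}
There is an absolute constant $K\ge1$ with the following property. If $\nu L\ge K$, then with probability at least $1-e^{-4k}$ there are unit vectors $x,x'$ that have the same unique weak set and satisfy $1-|x^*x'|^2\ge c\,\Psi$.
\end{thm}

For comparison we record the much easier result for a single signal.

\begin{prop}\label{fixed}
Fix a unit vector $x_0$ and suppose $\nu\le\nu_0<1$. With probability at least $1-e^{-n}$ we have $c\rho\nu\le\cE(x_0)\le C(\nu_0)\rho\nu$.
\end{prop}

\begin{rmk}\rm
Since $\Psi=\rho(e^{\gamma L/p}-1)$ and $\nu\le\gamma\le2\nu$,
\begin{equation}\label{regimes}
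\Psi\asymp\rho\nu L\quad\text{if }\nu L\le K,\qquad\qquad
\Psi\asymp\rho^{1-\gamma}\quad\text{if }\nu L\ge1 .
\end{equation}

(a) The main theorem of \cite{CFL} gives $\cE(x_0)=O(\sigma)$ for a fixed complex signal, with high probability when $\nu$ stays away from $1$ and $k^2\gg N$. For $k\ge nL$, Theorem \ref{main} replaces $\sigma$ by
\[
\sigma\nu L=\frac nN\ln\frac Nk .
\]
This smaller bound holds for all signals at once, does not need $k^2\gg N$, and is sharp.

(b) For fixed $\nu<1/2$ and small $\sigma$, the worst complex signal has error of order $\sigma^{(1-2\nu)/(1-\nu)}$. For $\nu\ge1/2$ it has error of order one throughout \eqref{range}. Thus, as the oversampling grows, accuracy for all signals requires a ratio $k/n$ above $2$, whereas any fixed ratio above $1$ suffices for one signal. The bound $O(\sigma)$ holds for all signals if and only if $nL=O(k)$.

(c) For large $N/n$, minimizing $\Psi$ over $k$ gives
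\[
\sup_{x_0}\sqrt{\cE(x_0)}\asymp
\begin{cases}
\sqrt{n/N}, & \IF=\IC,\quad k=\lfloor N/2\rfloor,\\
(n/N)\ln(N/n), & \IF=\IR,\quad k=\lceil n\ln(N/n)\rceil .
\end{cases}
\]
\end{rmk}

Variants of the null vector have fixed-signal guarantees in \cite{WGE,DR}. For a fixed signal and $n\to\infty$ with $N/n$ fixed, the limiting error of general spectral estimators was found in \cite{LL,MM}, and the best weighting of the data in \cite{LAL}. That weighting uses the values of $b$, and we make no claim of optimality against it. Proposition \ref{fixed} and Theorem \ref{main} show that the fixed-signal error can be smaller than the worst error by an unbounded factor.

The closest uniform results we know are those of Chen and Yuan \cite{CY}, for real signals and the bits $\operatorname{sign}(b(i)-t)$ with a fixed threshold $t$. They bound the uniform distance to the signal by $C\sqrt{(n/N)\ln(N/n)}$ for a spectral estimator, by $C(n/N)\ln^2(N/n)$ after gradient descent, and by $C(n/N)\ln(N/n)$ for a computationally intractable decoder. By (c), one singular vector attains the last rate from one bit per measurement. The models differ: our threshold is a low order statistic of $b$, and we estimate only the direction of $x_0$.

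Abdalla, Balan and Chen \cite{ABC} ask whether uniformity costs a logarithmic factor for discontinuous observations, and show that it does not for the sign function. For the null vector with $k\ge nL$, the cost in squared error has exactly the order $\ln(N/k)$. Shmalo \cite{Sh} finds the exponential rate of the least singular value over all square submatrices of a Gaussian matrix. Our problem instead involves the second least singular value of rectangular submatrices, and only of those that occur as weak sets.

The results are limited to noiseless Gaussian measurements, and the constants are not optimized.

\section{Proof of Theorem \ref{main}}

Call an event \emph{negligible} if its probability is at most $e^{-4n}$. We discard fewer than $100$ such events, counted with multiplicity, and $100e^{-4n}\le e^{-n}$. The abbreviation w.h.p.\ means outside these events.

If $g$, $a$ and $H$ are a standard Gaussian scalar, vector and $m\times m'$ matrix, then for all $t>0$, $z\in\IF$ and deterministic matrices $X$,
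\begin{gather}
\IP(|g-z|^2\le t)\le t^p,\qquad F(t):=\IP(|g|^2\le t)\ge c\min(t,1)^p,\label{G1}\\
\IE\, e^{-p\|X^*a\|^2}=\det(\Id+X^*X)^{-p},\label{G2}\\
\IP\big(\|H\|^2\ge C(m+m'+t)\big)\le e^{-t}.\label{G3}
\end{gather}
The first two lines follow from the Gaussian density, and the third is \cite[Theorem 4.4.5]{Ve}.

Almost surely, for every unit $x$ and $t\ge0$, at most $2n$ indices satisfy $|a_i^*x|^2=t$. Indeed, $(x,t)$ ranges over a set of real dimension at most $2n$, and each equation confines one $a_i$ to a set of codimension at least one. So the $(2n+1)$-tuples of columns admitting a solution form a semialgebraic set of measure zero.

A class of sets defined by a fixed Boolean combination of polynomial inequalities of bounded degree in $O(n)$ real parameters has VC dimension at most $Cn$ \cite{GJ}. W.h.p.\ the empirical frequencies of all sets in such a class, on the sample $a_1,\dots,a_N$, are within $C\sqrt{n/N}$ of their probabilities. This is \cite[Theorem 8.3.23]{Ve} combined with the bounded differences inequality.

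From now on $x$ denotes a unit signal and $I$ a weak set of $x$. Put
\[
M=A_IA_I^*,\qquad \tau(x)=\max_{i\in I}|a_i^*x|^2,\qquad S=x^*Mx\le k\tau(x),\qquad r=\|Mx-Sx\| .
\]
Thus $r$ is the distance from $Mx$ to the line $\IF x$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M$.

We use four propositions. In the first, the bound $S/\lambda_2$ is a form of the basic inequality of \cite{CFL}, and the last bound is the residual bound of Davis and Kahan \cite{DK}.

\begin{prop}\label{det}
We have $r^2/\|M\|^2\le\cE(x)\le S/\lambda_2$. If $\lambda_2>S$, then $\cE(x)\le r^2/(\lambda_2-S)^2$.
\end{prop}

\begin{proof}
Let $w_j$ be the squared moduli of the coordinates of $x$ in an orthonormal eigenbasis of $M$. Then $\sum_jw_j=1$ and
\[
\cE(x)=\sum_{j\ge2}w_j,\qquad S=\sum_j\lambda_jw_j,\qquad
r^2=\sum_j(\lambda_j-S)^2w_j\le\sum_j(\lambda_j-\lambda_1)^2w_j .
\]
All three inequalities follow.
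\end{proof}

\begin{prop}\label{gap}
W.h.p.\ the following hold for all $x$ and $I$.

{\bf (i)} If $k\ge2n$, then $\lambda_2\ge ck\rho^{\gamma-1}\max\{\tau(x),\rho\}$.

{\bf (ii)} If $\nu L\le K$, then $\tau(x)\le C\rho$.
\end{prop}

\begin{prop}\label{resup}
If $\nu L\le K$, then w.h.p.\ $\|M\|\le Ck$ and $r^2\le C\rho knL$ for all $x$ and $I$.
\end{prop}

\begin{prop}\label{reslow}
If $\nu L\le K$, then w.h.p.\ some $x$ with a unique weak set has $r^2\ge c\rho knL$.
\end{prop}

The last three propositions are proved in the subsections below. Theorem \ref{pair} is proved in Section \ref{sec:pair}, independently of them. We first deduce Theorem \ref{main}.

\emph{Lower bound.} If $\nu L\le K$, Propositions \ref{det}, \ref{resup} and \ref{reslow} give a signal with $\cE(x)\ge c\rho\nu L$, and \eqref{regimes} applies. If $\nu L\ge K$, the two signals of Theorem \ref{pair} have the same null vector. By the triangle inequality for the Frobenius norm, one of them has error at least $c\Psi/4$.

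\emph{Upper bound.} If $k<2n$, then $\Psi=1-\rho\ge1/2$ and there is nothing to prove. Let $k\ge2n$. Propositions \ref{det} and \ref{gap}(i) give $\cE(x)\le C\rho^{1-\gamma}$, which settles the case $\nu L\ge1$. For $\nu L\le1$, Propositions \ref{det} and \ref{resup} give $\cE(x)\le C\rho\nu L$ provided that
\begin{equation}\label{sep}
\lambda_2-S\ge ck\qquad\text{for all $x$ and $I$.}
\end{equation}
Here $\rho^\gamma\ge e^{-4}$, so Proposition \ref{gap} gives $\lambda_2\ge ck$ and $S\le Ck\rho$. Hence \eqref{sep} holds when $\sigma$ is below an absolute constant $\sigma_0$.

Suppose $\sigma\ge\sigma_0$. We may assume that $n/N$ is below a small absolute constant, since otherwise $\Psi\ge c$. Apply the VC bound to the sets $\{a:|a^*x|^2\le t,\ |a^*u|^2\ge s\}$, and recall that there are at most $2n$ ties. Taking $s=0$ gives $|F(\tau(x))-\sigma|\le C\sqrt{n/N}$. In both fields $F(0.7)>1/2$, so $\tau(x)\le0.7$ and $S\le0.7k$. For unit $u\perp x$ the variables $a^*x$ and $a^*u$ are independent, so the same bound gives
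\[
\#\{i\in I:|a_i^*u|^2\ge s\}\ge k(1-F(s))-C\sqrt{nN}.
\]
Integrate over $0\le s\le s_0$, where $\int_0^{s_0}(1-F)=0.9$. This yields $u^*Mu\ge0.8k$ for every unit $u\perp x$. By the Courant--Fischer theorem $\lambda_2\ge0.8k$, and \eqref{sep} follows. \qed

\subsection{Proof of Proposition \ref{gap}}

We begin with a standard small-ball estimate. For a standard Gaussian $k\times(n-1)$ matrix $H$ and $0<\eta\le1$,
\begin{equation}\label{G4}
\IP\big(\lambda_{\min}(H^*H)\le k\eta\big)\le C^k\eta^{p(k-n)} .
\end{equation}
To verify it, fix for each $j\ge0$ a $\sqrt{2^{-j}\eta}$-net of the unit sphere with at most $(9\cdot2^j/\eta)^{pn}$ points. On the event in \eqref{G4}, take the least $j\ge0$ with $\|H\|^2\le2^jk$. Some $u$ in the $j$th net has $\|Hu\|^2\le4k\eta$ and $\|H|_{u^\perp}\|^2\ge(2^{j-1}-4)k$. For fixed $u$ these two events are independent. By \eqref{G2} and \eqref{G3} their probabilities are at most $e^{4k}\eta^{pk}$ and $e^{(C-c2^j)k}$. Summing over $u$ and $j$ gives \eqref{G4}.

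By \eqref{G3} and $N\le e^k$, there is an absolute constant $C_0\ge1$ such that the event
\[
\Omega=\big\{\|A\|^2\le C_0N,\ \ \max_i\|a_i\|^2\le C_0k\big\}
\]
has a negligible complement. On $\Omega$ we have $\tau(x)\le\|A\|^2/(N-k)\le2C_0$ for all $x$.

To treat all signals together we average over a small perturbation of $x$. This is the PAC-Bayesian change of measure, used for random quadratic forms in \cite{AC,Ol}. Let $\mu$ be the uniform probability measure on $\Sigma=\{y\in\IF^n:1\le\|y\|\le2\}$. Fix $\tau\in[\rho,2C_0]$ and an absolute constant $\kappa\le1/12$, to be chosen below. Let $z$ be a centered Gaussian vector with covariance $\kappa\tau(C_0k)^{-1}\Id$, and let $\pi_x$ be the law of $x+z$ conditioned to lie in $\Sigma$.

The conditioning event contains $\{\Re\, x^*z\ge0,\ \|z\|\le1\}$, so its probability is at least $1/2-2\kappa\ge1/3$. On $\Omega$ it follows that
\begin{equation}\label{smooth}
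\int|a_i^*y|^2\,d\pi_x(y)\le3(|a_i^*x|^2+\kappa\tau),\qquad
\pi_x\big(|a_i^*(y-x)|\ge t\big)\le3e^{-t^2/(2\kappa\tau)} .
\end{equation}
Since $\vol\Sigma\le(4\pi e/(pn))^{pn}$, we also have
\[
\frac{d\pi_x}{d\mu}\le3\Big(\frac{4eC_0k}{\kappa\tau n}\Big)^{pn}\le C^k\sigma^{-n}.
\]
By Jensen's inequality, every bounded measurable $\Phi$ on $\Sigma$ therefore satisfies
\begin{equation}\label{change}
\int e^{\Phi}\,d\mu\ \ge\ C^{-k}\sigma^n\exp\Big(\int\Phi\,d\pi_x\Big)\qquad\text{for all unit }x .
\end{equation}

Next we need a test function that exploits the absence of small measurements outside $I$. For $w\in\IF$ put
\[
\phi(w)=\one\{|w|^2\le\tau/4\}-\delta e^{-|w|^2/\tau},\qquad 0<\delta\le1 .
\]
Then $e^{-\phi(w)}\le1-\frac12\one\{|w|^2\le\tau/4\}+2\delta e^{-|w|^2/\tau}$. By \eqref{G1} and \eqref{G2}, a sufficiently small absolute $\delta$ gives
\begin{equation}\label{phi1}
\IE\, e^{-\phi(a^*y)}\le1-c\tau^p\qquad\text{for all }y\in\Sigma .
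\end{equation}
On the other hand, if $\Omega$ holds and $s=|a_i^*x|^2/\tau\ge1$, then \eqref{smooth} and Jensen's inequality give
\begin{equation}\label{phi2}
\int\phi(a_i^*y)\,d\pi_x(y)\le3e^{-s/(8\kappa)}-\delta e^{-4s}\le0 .
\end{equation}
We fix $\kappa$ small enough for the last inequality to hold for all $s\ge1$.

Say that $x$ has \emph{level} $0$ if $\tau(x)\le2\rho$, and level $j\ge1$ if $2^j\rho<\tau(x)\le2^{j+1}\rho$.

\begin{prop}\label{level}
Let $j\ge0$ and $0<\eta\le\infty$. The probability that $\Omega$ holds and some $x$ of level $j$ has a weak set with $\lambda_2\le k\eta$ is at most
\[
C^k\sigma^{-n}\min(\eta,1)^{p(k-n)}\exp(-c2^{jp}k).
\]
\end{prop}

\begin{proof}
Take $\tau=2^j\rho$. We may assume $\tau\le2C_0$, as otherwise the event is empty. For $j\ge1$ define
\[
\Phi_I(y)=-\frac p\tau\|A_I^*y\|^2-\sum_{i\notin I}\phi(a_i^*y),\qquad
U=\sum_{|I|=k}\one\{\lambda_2(A_IA_I^*)\le k\eta\}\int e^{\Phi_I}d\mu .
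\]
If $\Omega$ holds and $I$ is a weak set of a signal $x$ of level $j$, then $\int\Phi_I\,d\pi_x\ge-9k$ by \eqref{smooth} and \eqref{phi2}. So \eqref{change} gives $U\ge C^{-k}\sigma^n$ on the event in question.

For deterministic $I$ and $y$, the vector $A_I^*y$, the restriction of $A_I^*$ to $y^\perp$, and the columns outside $I$ are independent. Moreover $\lambda_2(A_IA_I^*)$ is at least the squared least singular value of that restriction. By \eqref{G2}, \eqref{G4} and \eqref{phi1},
\[
\IE U\le\binom Nk\tau^{pk}\cdot C^k\min(\eta,1)^{p(k-n)}\cdot e^{-c(N-k)\tau^p}.
\]
Now $\binom Nk\tau^{pk}\le(e2^{jp})^k$ and $(N-k)\tau^p\ge2^{jp}k/2$. The factor $2^{jpk}$ is absorbed by changing $c$ and $C$, and Markov's inequality gives the claim. For $j=0$, omit the sum over $i\notin I$ from $\Phi_I$ and argue in the same way.
\end{proof}

To prove Proposition \ref{gap}(i), take $\eta=\varepsilon2^j\rho^\gamma$ at level $j$, where $0<\varepsilon<1$. As $k\ge2n$, we have $\rho^{\gamma p(k-n)}=\sigma^n$ and $p(k-n)\ge k/4$. The probabilities in Proposition \ref{level} thus sum to at most
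\[
\Big(C\varepsilon^{1/4}\sum_{j\ge0}2^{jp}e^{-c2^{jp}}\Big)^k,
\]
which is at most $e^{-4n}$ for a small absolute $\varepsilon$. Since $\max\{\tau(x),\rho\}\le2^{j+1}\rho$ at level $j$, part (i) follows. For (ii), take $\eta=\infty$ and use $\sigma^{-n}\le e^{Kk}$. The sum over $j\ge j_0$ is at most $e^{-4n}$ for a large absolute $j_0$. \qed

\subsection{Proof of Proposition \ref{resup}}

By Proposition \ref{gap}(ii) there is a deterministic $\tau_*$ with $\rho\le\tau_*\le\min(C\rho,2C_0)$ such that w.h.p.\ every weak set of every $x$ is contained in
\[
J(x)=\{i:|a_i^*x|^2\le\tau_*\}.
\]
Let $\cN$ be a $1/2$-net of the unit sphere of $\IF^n$ with $|\cN|\le5^{2n}$.

\emph{The norm.} For $u\in\cN$ put
\[
\Phi_u(y)=\frac18\sum_{i=1}^N\one\{|a_i^*y|^2\le4\tau_*\}\,|a_i^*u|^2 .
\]
Fix $y\in\Sigma$ and let $u_\perp$ be the projection of $u$ onto $y^\perp$. If $|a^*y|^2\le4\tau_*$, then $|a^*u|^2\le8\tau_*+2|a^*u_\perp|^2$, and $a^*u_\perp$ is independent of $a^*y$. Hence $\IE e^{\Phi_u(y)}\le(1+C\tau_*^p)^N\le e^{Ck}$. By Markov's inequality, w.h.p.\ $\int e^{\Phi_u}d\mu\le e^{Ck}$ for all $u\in\cN$, with a larger $C$.

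On $\Omega$, \eqref{smooth} with $\tau=\tau_*$ gives $\pi_x(|a_i^*y|^2\le4\tau_*)\ge1/2$ for $i\in J(x)$. Thus $\int\Phi_u\,d\pi_x\ge\|A_{J(x)}^*u\|^2/16$. From \eqref{change} and $nL\le Kk$ we obtain, w.h.p.,
\begin{equation}\label{norm}
\sup_x\|A_{J(x)}\|^2\le Ck .
\end{equation}
In particular $\|M\|\le Ck$.

\emph{The residual.} For unit $x$, $0\le t\le\tau_*$ and $u\in\cN$, let
\[
V(x,t)=\sum_{i=1}^N\one\{|a_i^*x|^2\le t\}\,a_ia_i^*x,\qquad
f_{x,t,u}(a)=\one\{|a^*x|^2\le t\}\,\Re(u^*aa^*x).
\]
By symmetry $\IE V(x,t)\in\IF x$. The vectors $V(x,\tau(x))$ and $Mx$ differ by at most $2n$ tied terms. By \eqref{norm}, the sum of these terms has norm at most $\sqrt{Ck}\sqrt{2n\tau_*}$. Consequently
\begin{equation}\label{rZ}
r\le2Z+C\sqrt{\rho kn},\qquad Z:=\sup_f\Big|\sum_{i=1}^N\big(f(a_i)-\IE f(a)\big)\Big|,
\end{equation}
where $f$ ranges over all the $f_{x,t,u}$.

Each $f$ satisfies $N\IE f^2\le CN\tau_*^{1+p}\le C\rho k$. With independent random signs $\varepsilon_i$, the symmetrization inequality \cite[Lemma 2.3.7]{VW} gives
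\begin{equation}\label{sym}
\IP(Z>s)\le4\,\IP\Big(\sup_f\Big|\sum_i\varepsilon_if(a_i)\Big|>s/4\Big)
\qquad\text{if }s^2\ge8N\sup_f\IE f^2 .
\end{equation}
Condition on a matrix $A\in\Omega$ satisfying \eqref{norm}, and fix $u$. The vectors $(f_{x,t,u}(a_i))_{i\le N}$ form a subset of $\IR^N$ that contains $0$ and lies in the ball of radius $\Delta=C\sqrt{\rho k}$ about $0$.

The subgraphs of the functions $f_{x,t,u}$ have VC dimension at most $Cn$. Their envelope $\sqrt{\tau_*}|a^*u|$ has Euclidean norm at most $C\sqrt{\rho N}$ on the sample. By \cite[Theorem 2.6.7]{VW}, this subset of $\IR^N$ is covered by $(C\sqrt{\rho N}/s)^{Cn}$ balls of radius $s$, for each $s\le\Delta$. Dudley's inequality in its tail form \cite[Theorem 8.1.6]{Ve} now gives
\[
\sup_{x,t}\Big|\sum_i\varepsilon_if_{x,t,u}(a_i)\Big|
\le C\int_0^\Delta\sqrt{n\ln\frac{C\sqrt{\rho N}}{s}}\;ds+C\Delta\sqrt n
\le C\sqrt{\rho knL}
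\]
with conditional probability at least $1-e^{-8n}$. A union bound over $\cN$, followed by \eqref{sym} and \eqref{rZ}, completes the proof. \qed

\subsection{Proof of Propositions \ref{reslow} and \ref{fixed}}

Call $x$ \emph{regular} if its weak set is unique, $\tau(x)\le C_1\rho$, and fewer than $k/4$ indices satisfy $|a_i^*x|^2\le c_1\rho$. A regular signal has $S\asymp k\rho$. For suitable absolute constants $c_1,C_1$ and each fixed $x$,
\begin{equation}\label{reg}
\IP(x\text{ is not regular})\le e^{-(K+4)k}.
\end{equation}
Indeed, the last requirement fails with probability at most $(4ec_1^p)^{k/4}$. For the requirement on $\tau(x)$, when $\sigma$ is small use the binomial bound $\IP(\tau(x)>t)\le2^ke^{-NF(t)/2}$ and \eqref{G1}. Otherwise use $\tau(x)\le2\|A^*x\|^2/N$ and \eqref{G3}.

For fixed $x$, the restriction $H$ of $A_I^*$ to $x^\perp$ is a standard Gaussian $k\times(n-1)$ matrix independent of $A^*x$, as observed in \cite{CFL}. Since $r=\|H^*A_I^*x\|$, the ratio $r^2/S$ is distributed as the squared norm of a standard Gaussian vector in $\IF^{n-1}$. By \eqref{G2}, \eqref{G3} and \eqref{reg}, w.h.p.
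\begin{equation}\label{one}
S\asymp k\rho,\qquad r^2\asymp\rho kn,\qquad \|M\|\le S+\|H\|^2\le Ck .
\end{equation}

With Proposition \ref{det}, this proves the lower bound of Proposition \ref{fixed}. For its upper bound, \eqref{G4} gives $\lambda_2\ge c(\nu_0)k$ w.h.p. If $\sigma$ is small in terms of $\nu_0$, then $S\le\lambda_2/2$ and Proposition \ref{det} applies. For the remaining $\sigma$ we have $\Psi\le C(\nu_0)\rho\nu$, and the upper bound of Theorem \ref{main}, which is already proved, suffices.

We turn to Proposition \ref{reslow}. By \eqref{one} we may assume that $L$ exceeds a large absolute constant. Draw $m=\lfloor\sigma^{-n/24}\rfloor$ independent uniform unit vectors $x_1,\dots,x_m$ in $e_n^\perp$, independently of $A$. Let $I_l$ be the weak set of $x_l$. Let $w_l\in\IF^N$ equal $A^*x_l$ on $I_l$ and zero elsewhere. All the $w_l$ are jointly independent of the standard Gaussian vector $h=A^*e_n$, and the residual $r_l$ of $x_l$ satisfies
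\begin{equation}\label{proc}
r_l\ge|e_n^*A_{I_l}A_{I_l}^*x_l|\ge\Re\, h^*w_l .
\end{equation}

We show that the $w_l$ are well separated. For $l\ne l'$, the variable $1-|x_l^*x_{l'}|^2$ has the law ${\rm Beta}(p(n-2),p)$. Since $p\le1$, its distribution function is at most $t^{p(n-2)}$. So it exceeds $\sqrt\rho$ except with probability $\sigma^{(n-2)/2}\le\sigma^{n/6}$. Given such a pair, \eqref{G1} shows that a column satisfies
\[
|a_i^*x_l|^2\le C_1\rho\quad\text{and}\quad|a_i^*x_{l'}|^2\le C_1\rho
\]
with probability at most $C\sigma^{3/2}$. The probability that at least $k/2$ columns do so is at most $(C\sqrt\sigma)^{k/2}\le\sigma^{n/6}$.

The bound in \eqref{reg} is at most $\sigma^n$ because $nL\le Kk$. Therefore, except with probability $3m^2\sigma^{n/6}\le e^{-4n}$, all the $x_l$ are regular and $|I_l\cap I_{l'}|<k/2$ for $l\ne l'$. Each $I_l\setminus I_{l'}$ then contains at least $k/4$ indices with $|a_i^*x_l|^2>c_1\rho$, so
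\[
\|w_l\|^2\le C_1k\rho,\qquad\|w_l-w_{l'}\|^2\ge c_1k\rho/4 .
\]
Condition on such $w_l$. Sudakov's inequality \cite[Theorem 7.4.1]{Ve} gives
\[
\IE_h\max_l\Re\,h^*w_l\ge c\sqrt{k\rho\ln m}\ge c\sqrt{\rho knL}.
\]
The maximum is a $\sqrt{C_1k\rho}$-Lipschitz function of $h$. By Gaussian concentration it is below half its mean with probability at most $e^{-cnL}\le e^{-4n}$. The proposition follows from \eqref{proc}. \qed

\section{Proof of Theorem \ref{pair}}\label{sec:pair}

We look for two signals whose measurements fall below a threshold at exactly the same $k$ indices. The columns are exposed in order, and a set of candidate pairs is reduced step by step. A second moment estimate shows that the candidates stay spread out, so that a new column is unlikely to remove most of them. This way of adding random constraints one at a time follows Talagrand's treatment of the perceptron \cite{Ta}. Here we must also force $k$ columns into a set of small probability.

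\begin{prop}\label{slab}
There is an absolute constant $K_0>0$ with the following property. Let $k\ge n$ and $\tau>0$. Let $G$ be a probability measure on $\IF^n$ that gives mass at most $e^{-K_0k}$ to every ball of radius $\sqrt\tau/2$. Then, for a standard Gaussian vector $a$,
\[
\IP\big(G\{v:|a^*v|^2\le\tau\}>1/4\big)\le e^{-7k}.
\]
\end{prop}

\begin{proof}
Rescale so that $\tau=1$. Draw $v_1,\dots,v_k$ independently from $G$, and put
\[
P_j=\Id+\sum_{l\le j}v_lv_l^*,\qquad m_j=\IE(\det P_j)^{-p}.
\]
For $\Lambda\ge1$ the ellipsoid $\{v:v^*P_j^{-1}v\le\Lambda\}$ contains the unit ball. A volume comparison shows that it is covered by at most $(25\Lambda)^{pn}(\det P_j)^p$ balls of radius $1/2$. Now $\det P_{j+1}=(1+v_{j+1}^*P_j^{-1}v_{j+1})\det P_j$. Distinguishing whether $v_{j+1}$ lies in the ellipsoid gives
\[
m_{j+1}\le\Lambda^{-p}m_j+(25\Lambda)^ke^{-K_0k}.
\]
Hence $m_k\le\Lambda^{-k/2}+k(25\Lambda)^ke^{-K_0k}$.

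By \eqref{G2}, $Y=\int e^{-p|a^*v|^2}dG(v)$ has $\IE Y^k=m_k$. The event in the proposition implies $Y\ge1/(4e)$, so its probability is at most $(4e)^km_k$. Choose $\Lambda$ large, and then $K_0$ large.
\end{proof}

\subsection{The candidates}

We use absolute constants $B$, $K_1$, $D$ and $K$, chosen large in this order, with $B\ge5$ an integer and $D\ge B^2$. Set
\[
\ell=\Big\lfloor\frac1{B\sigma}\Big\rfloor,\qquad \tau^p=\frac1{4\ell},\qquad
\eta=D\rho^\gamma,\qquad q=\eta^p,\qquad\theta=\sqrt{\tau/\eta}.
\]
Since $\nu L\ge K$, both $\sigma$ and $\rho^\gamma$ are at most $e^{-K}$. For large $K$ we thus have $\ell\ge1$ and
\begin{equation}\label{par}
B\sigma/4\le\tau^p\le B\sigma/2,\qquad\tau\le\eta\le1,\qquad\theta^2\ge\Psi/D .
\end{equation}

Let $d=n-2$, and let $\IB$ be the unit ball of the span of $e_3,\dots,e_n$. In this section $\mu$ is the uniform probability measure on $\IB\times\IB$. A \emph{candidate} $\omega=(\xi,\zeta)\in\IB\times\IB$ represents the vectors
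\[
v_1=e_1+\xi,\qquad v_2=v_1+\theta(e_2+\zeta).
\]
Their second coordinates are $0$ and $\theta$, and $\|v_2\|^2\le8$. Hence their normalizations $x,x'$ satisfy
\begin{equation}\label{angle}
1-|x^*x'|^2\ge\theta^2/8 .
\end{equation}
Call a column $a$ \emph{low} for $\omega$ if $|a^*v_1|^2$ and $|a^*v_2|^2$ are both at most $\tau$, and \emph{high} if both exceed $\tau$. By \eqref{par} and \eqref{angle}, it suffices to find a candidate with $k$ low columns and $N-k$ high columns.

Let $\tilde a$ consist of the last $d$ coordinates of $a$. Then
\begin{equation}\label{lowhigh}
\IP(a\text{ is not high})\le2\tau^p,\qquad
\IP(a\text{ is low}\mid\tilde a)\le\tau^pq,\qquad
\IP(a\text{ is low})\ge c\tau^pq .
\end{equation}
The first bound follows from \eqref{G1} and $\|v_1\|,\|v_2\|\ge1$. For the second, $a(1)$ must lie in a ball of radius $\sqrt\tau$, and then $a(2)$ in a ball of radius $\sqrt\eta$. For the third, the pair $(a^*v_1,a^*(e_2+\zeta))$ has covariance between $\Id$ and $3\,\Id$, and $a$ is low if its entries have moduli at most $\sqrt\tau/2$ and $\sqrt\eta/2$. From \eqref{lowhigh} on, the constants $c,C$ do not depend on $B,K_1,D,K$.

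For two candidates $\omega,\omega'$ put
\[
\xi_0=\frac{\xi-\xi'}{\sqrt\tau},\qquad\zeta_0=\frac{\zeta-\zeta'}{\sqrt\eta},\qquad
X=[\xi_0\ \ \zeta_0],\qquad R(\omega,\omega')=\det(\Id+X^*X)^{-p}.
\]
Then $v_1-v_1'=\sqrt\tau\,\xi_0$ and $v_2-v_2'=\sqrt\tau(\xi_0+\zeta_0)$. A column that is low for both candidates satisfies $\|X^*a\|^2\le20$, which is a condition on $\tilde a$ alone. By \eqref{G2} and \eqref{lowhigh},
\begin{equation}\label{both}
\IP(a\text{ is low for $\omega$ and for $\omega'$})\le e^{20}\tau^pqR .
\end{equation}

Divide the first $Bk\ell$ columns into $Bk$ consecutive blocks of length $\ell$. For a block $\beta$, let $\chi_\beta(\omega)$ be the indicator that one of its columns is low for $\omega$ and all its other columns are high. Sum over the positions of the low columns, using \eqref{lowhigh}, \eqref{both} and $\ell\tau^p=1/4$. This gives an absolute $c_2\in(0,1)$, independent of $B,K_1,D,K$, with
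\begin{equation}\label{block}
\IE\chi_\beta(\omega)\ge2c_2q,\qquad
\IE\chi_\beta(\omega)\chi_\beta(\omega')\le Cq(q+R).
\end{equation}

For a set $\cJ$ of blocks, let $T_\cJ$ be the set of candidates with $\chi_\beta=1$ for all $\beta\in\cJ$. We measure the clustering of $T_\cJ$ by
\[
Q_\cJ=q^{-2|\cJ|}\iint_{T_\cJ\times T_\cJ}\Gamma\,d\mu\,d\mu,\qquad
\Gamma=\frac{20R}{q}\,\one\{R\ge q/20\}.
\]

\begin{prop}\label{energy}
Given $B$ and $K_1$, if $D$ is large enough then, with probability at least $1-e^{-5k}$, we have $Q_\cJ\le e^{-K_1k}$ for all $\cJ$ with $|\cJ|\le k$.
\end{prop}

\begin{proof}
Polar coordinates give $\int_{\IF^d}(1+\|z\|^2)^{-p(d+1)}dz\le(d+1)\vol\IB$. Also
\[
\det(\Id+X^*X)=(1+\|\xi_0\|^2)\big(1+\zeta_0^*(\Id+\xi_0\xi_0^*)^{-1}\zeta_0\big).
\]
To integrate $R^n=R^{d+2}$, substitute $\zeta_0=(\Id+\xi_0\xi_0^*)^{1/2}z$, which has Jacobian $(1+\|\xi_0\|^2)^p$. Integrating over $z$ and then over $\xi_0$, we find
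\[
\int R(\omega,\omega')^n\,d\mu(\omega')\le n^2(\tau\eta)^{pd}.
\]
Where $\Gamma\ne0$ we have $\Gamma\ge1$ and $q(q+R)\le2q^2\Gamma$. The blocks are independent and $R\le1$, so \eqref{block} gives
\[
\IE Q_\cJ\le C^k\iint\Gamma^{k+1}d\mu\,d\mu
\le C^kq^{-k-1}\iint R^nd\mu\,d\mu
\le C^k\tau^{pd}q^{-(k-n+3)} .
\]
Put $k'=\max(k,2n)$, so that $\gamma(k'-n)=n$ and $k'-n\ge k/2$. Since $q=D^p\sigma^\gamma\le1$,
\[
q^{-(k-n+3)}\le q^{-(k'-n+3)}\le D^{-k/4}\sigma^{-n-3}.
\]
Moreover $\tau^{pd}\le B^k\sigma^{n-2}$ by \eqref{par}, and $\sigma^{-5}\le e^{5k}$ by \eqref{range}. Hence $\IE Q_\cJ\le(CBD^{-1/4})^k$. Apply Markov's inequality and a union bound over at most $2^{Bk}$ sets $\cJ$.
\end{proof}

\subsection{Exposing the columns}

Start with $T=\IB\times\IB$ and $\cJ=\emptyset$, and treat the blocks in order. \emph{Accept} the block $\beta$ if
\[
|\cJ|<k\qquad\text{and}\qquad\mu(T\cap\{\chi_\beta=1\})\ge c_2q\,\mu(T).
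\]
In that case add $\beta$ to $\cJ$ and replace $T$ by $T\cap\{\chi_\beta=1\}$. Otherwise keep only those candidates in $T$ for which every column of $\beta$ is high. The leftover columns form a final block, which is never accepted. Every surviving candidate has $|\cJ|$ low columns, and all its other columns are high. It remains to show that the procedure ends with $|\cJ|=k$ and $\mu(T)>0$.

For a column $i$, let $(T,\cJ)$ be the state at the beginning of its block, and write $\cJ_i=\cJ$. Let $T_i$ consist of the candidates in $T$ for which the earlier columns of that block are high. Let $W_i$ be the fraction of $T_i$ for which $a_i$ is not high, with $W_i=0$ if $\mu(T_i)=0$. Call $i$ \emph{sound} if
\[
\mu(T_i)\ge e^{-6Bk}(c_2q)^{|\cJ_i|}\qquad\text{and}\qquad Q_{\cJ_i}\le e^{-K_1k}.
\]
Both $T_i$ and the soundness of $i$ are determined by $a_1,\dots,a_{i-1}$.

Take $K_1=12B+2\ln(1/c_2)+2K_0$. Suppose that $i$ is sound, and let $G$ be the normalized restriction of $\mu$ to $T_i$. Since $T_i\subset T_{\cJ_i}$,
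\begin{equation}\label{spread}
\iint\Gamma\,dG\,dG\le e^{-2K_0k}.
\end{equation}
This has two consequences.

First, $R\le q(1+\Gamma)/20$, so $\iint R\,dG\,dG\le q$. Suppose that $i$ begins a block $\beta$ among the first $Bk$ and that $|\cJ_i|<k$. By \eqref{block}, $\int\chi_\beta\,dG$ has conditional mean at least $2c_2q$ and conditional second moment at most $Cq^2$. By the Paley--Zygmund inequality, $\beta$ is accepted with conditional probability at least $c_3>0$, where $c_3$ does not depend on $B,K_1,D,K$.

Second, suppose that $\|v_1-v_1'\|\le\sqrt\tau$ or $\|v_2-v_2'\|\le\sqrt\tau$, that is, $\|\xi_0\|\le1$ or $\|\xi_0+\zeta_0\|\le1$. In either case $\det X^*X\le\|\zeta_0\|^2$ and $\|\xi_0\|^2\le2+2\|\zeta_0\|^2$. As $\|\zeta_0\|^2\le4/\eta$,
\[
\det(\Id+X^*X)=1+\|\xi_0\|^2+\|\zeta_0\|^2+\det X^*X\le19/\eta ,
\]
and so $\Gamma\ge1$. By \eqref{spread}, the laws of $v_1$ and of $v_2$ under $G$ therefore give mass at most $e^{-K_0k}$ to every ball of radius $\sqrt\tau/2$. Proposition \ref{slab} shows that $W_i>1/2$ with conditional probability at most $2e^{-7k}$.

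We now discard the exceptional event of Proposition \ref{energy} and the following three events.

{\bf (a)} Some sound $i$ has $W_i>1/2$. This has probability at most $2Ne^{-7k}\le e^{-5k}$.

{\bf (b)} $\sum_iW_i>3Bk$. By \eqref{lowhigh}, $W_i\in[0,1]$ has conditional mean at most $2\tau^p$. Hence $\IE\exp(\sum_iW_i)\le e^{4N\tau^p}\le e^{2Bk}$, and this event has probability at most $e^{-Bk}\le e^{-5k}$.

{\bf (c)} Every column is sound, but fewer than $k$ blocks are accepted. Count one of the first $Bk$ blocks as a success if it is accepted, if its first column is not sound, or if $k$ blocks have already been accepted. Each is a success with conditional probability at least $c_3$, and on this event there are fewer than $k$ successes. The probability is thus at most $2^ke^{-c_3Bk/2}$. We fix $B$ so that this is at most $e^{-5k}$.

The discarded probability is at most $4e^{-5k}\le e^{-4k}$. By construction,
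\[
\mu(T_i)\ge(c_2q)^{|\cJ_i|}\prod_{i'<i}(1-W_{i'}).
\]
Suppose that all columns before $i$ are sound. Since (a) does not occur, each factor $1-W_{i'}$ is at least $e^{-2W_{i'}}$. Since (b) does not occur, the product is at least $e^{-6Bk}$. With Proposition \ref{energy}, this shows that $i$ is sound. By induction every column is sound, and so $k$ blocks are accepted because (c) does not occur.

The same product bound shows that the final set $T$ has measure at least $e^{-6Bk}(c_2q)^k>0$. Any candidate in it gives the two signals required by Theorem \ref{pair}. \qed

\end{document}
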